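# Exactness of the cavity solution for Boolean mass balance on nearly bimolecular random reaction networks of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft and Hard Mass Balance are Boolean constraint satisfaction problems (CSPs) describing feasible states of reaction networks. On random networks they have been solved by the replica symmetric cavity method, which predicts hysteresis in the chemical potential θ. We prove that this solution is exact along the whole θ axis, provided the mean degree λ is sufficiently large and a sufficiently large fraction of the reactions have two substrates and two products. For both CS­Ps the free energy converges, and it is continuously differentiable except at one first order transition. The transition lies strictly inside the hysteresis loop and is given by a Maxwell construction. At every other θ, Belief Propagation on the dominant branch gives asymptotically exact marginals on individual networks, and randomly chosen reactions are asymptotically independent.

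## I. Introduction

When kinetic constants are unknown, a reaction network can still be described by recording which of its reactions are active. Seganti, De Martino and Ricci-Tersenghi formulated this description as two CSPs and solved them on random networks by the cavity method [1]. They then compared the result with Belief Propagation (BP) on single instances [2]. Two branches of solutions appear, depending on the direction in which θ is swept. It has remained unproved that either branch describes the actual solution space, and if both do, where one takes over from the other.

A random reaction network (RRN) has $M$ metabolites and $N=\lfloor\lambda M/(1+q)\rfloor$ reactions. A reaction has two substrate *slots* with probability $q$ and one otherwise. The same holds, independently, for its product slots. Slots are filled with independent uniform metabolites, so in- and out-degrees are asymptotically Poisson with mean λ. A metabolite without producers is a nutrient, and is supplied with probability ρ. We treat the supply as part of the random instance.

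A set ν of active reactions solves **Soft-MB** ($\alpha=0$) if every metabolite it consumes is supplied or is produced by ν. It solves **Hard-MB** ($\alpha=1$) if, in addition, every metabolite it produces is consumed by ν. Sinks may be exempted from the last requirement or not; our proof covers both conventions. The empty set is a solution, and so is any union of solutions. The measure studied in [1, 2] is

$$
\mathbb P(\nu)=\frac{z^{|\nu|}}{Z},\qquad z=e^\theta . \tag{1}
$$

Existing justifications of the cavity method [3] rely on monotonicity [4], on decay of correlations under all boundary conditions [5], on convexity [6], or on expansions around ground states [7]. The second approach covers edge covers [8], which are a special case of the constraint on producers. Other results reduce the problem to a second moment condition [9] or concern regular graphs [10].

These routes do not readily apply to (1). A producer and a consumer of a metabolite attract, while two producers repel. The empty boundary condition is always allowed and can select the wrong branch. Near the transition, a fraction of the metabolites that does not vanish with $1/\lambda$ fluctuates. Finally, the constraints are hard and the degrees are unbounded.

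Here we prove exactness for large λ and $q$ close to 1, including across the transition. We start BP from a sample of (1), as in the reconstruction problem [11], and show that it forgets the sample. We borrow three further ideas: the spectral analysis of BP [12], the fact that long paths meet few atypical vertices [13], and the exchange of disagreement clusters [14]. The main new estimate shows that the difference between two BP trajectories cannot concentrate on atypical metabolites. Technical proofs are collected in the Appendix.

## II. The cavity solution revisited

### A. The problem

Once the availability variables are summed out, the equations of [1, 2] involve two messages for each slot $s=(m,i)$. Reaction $i$ sends

$$
u^k_s=z\prod_{s'\in i\setminus s}h^k_{s'} .
$$

Let $P$ and $Q$ be the products of $1/(1+u^k)$ over the other product slots and the other substrate slots of $m$, respectively. Metabolite $m$ sends

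$$
h^{k+1}_s=\frac1D\begin{cases}(1-Q)^\alpha&\text{if $s$ is a product slot},\\ 1-P&\text{if $s$ is a substrate slot},\end{cases}
\qquad D=(1-P)(1-Q)^\alpha+PQ. \tag{2}
$$

Supplied nutrients and exempted sinks send $h=1$. The BP marginal $p_i^k$ is the probability whose odds are $z\prod_{s\in i}h_s^k$. A sequence obeying these equations is a *trajectory*.

If $P,Q\le1-\kappa$, then $\log h$ is bounded and Lipschitz in $(P,Q)$, with constants depending only on κ. For any finite positive messages,

$$
\left|\partial\log h_s^{k+1}/\partial\log u^k_{s'}\right|\le1, \tag{3}
$$

because this derivative is a difference of two conditional probabilities.

### B. The limit of large degree

Put $c=\lambda z$ and let $\lambda\to\infty$, $q\to1$. Suppose product slots carry $h=a$ and substrate slots carry $h=b$. Then $P=e^{-x}$ and $Q=e^{-w}$, with $x=cab^2$ and $w=ca^2b$. Equation (2) becomes the map

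$$
\Psi(a,b)=\nabla\log\mathcal Z(x,w),\qquad \mathcal Z(x,w)=1+(e^x-1)(e^w-\alpha).
$$

At a fixed point, $n=xa=wb$ is the mean number of active producers per metabolite. Define

$$
F_c(n,x,w)=\frac n2\log\frac{ec}{n}+n\log\frac{n^2}{e^2xw}+\log\mathcal Z(x,w). \tag{4}
$$

A fixed point is a stationary point of $F_c$, with value $f_0=\log\mathcal Z-3n/2$.

**Lemma 1.** *As $c$ varies, the positive fixed points of Ψ form a curve parametrized by $x>0$. Let $x_0=1/2$ for Soft-MB and $x_0=\log3$ for Hard-MB. For $x\le x_0$ one has $f_0<0$. For $x\ge x_0$ the Jacobian of Ψ has spectral radius below 1, and $c$ increases from a value $c_-$ to infinity.*

The proof is in Appendix A. Write $v^*(c)=(a,b)$ for the fixed point with $x\ge x_0$. Along this branch $df_0/d\log c=n/2$, by stationarity. As $c\to\infty$, $v^*\to(1,1)$ and $f_0-c/2\to0$. Hence $f_0$ has a single zero $c_*>c_-$. Numerically, $c_*\approx0.743$ for Soft-MB and $c_*\approx0.996$ for Hard-MB.

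### C. Exactness at finite degree

The *lower iteration* is BP started from $u=0$. The *upper iteration* is BP started from $h=v^*(c)$. Both can be run on the network or on the Galton–Watson tree that is its local limit. Let $d_-(\theta)$ and $d_+(\theta)$ be the limiting values of $\frac{\lambda}{1+q}\mathbb E\,p^k_{\rm root}$ on the tree.

**Theorem.** *There are $\lambda_0<\infty$ and $q_0<1$ such that, for $\lambda\ge\lambda_0$, $q\in[q_0,1]$, $\rho\in[0,1]$ and $\alpha\in\{0,1\}$, there exist $\theta_-<\theta_c<\theta_+$ with the following properties.*

*(a) The marginals on the tree converge in $L^1$, for $\theta\le\theta_+$ under the lower iteration and for $\theta\ge\theta_-$ under the upper one. On $[\theta_-,\theta_+]$ one has $d_-<d_+$.*

*(b) Put $d_\infty=\lim_{\theta\to\infty}d_+(\theta)$ and*

$$
f_-(\theta)=\int_{-\infty}^\theta d_-,\qquad f_+(\theta)=\theta d_\infty+\int_\theta^\infty(d_\infty-d_+).
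$$

*Then $\theta_c$ is the unique solution of $f_-=f_+$ in $[\theta_-,\theta_+]$. For every θ, $M^{-1}\log Z$ converges in probability, to $f_-(\theta)$ if $\theta\le\theta_c$ and to $f_+(\theta)$ if $\theta\ge\theta_c$. The limit is continuously differentiable except at $\theta_c$, where its derivative jumps.*

*(c) Let $\theta\neq\theta_c$. Use the lower iteration if $\theta<\theta_c$ and the upper one otherwise. For any fixed number $r$ of uniformly chosen reactions,*

$$
\lim_{k\to\infty}\limsup_{M\to\infty}\mathbb E\,\Big\|\mathbb P_{i_1,\dots,i_r}-\bigotimes_{j=1}^r\mathrm{Bernoulli}(p^k_{i_j})\Big\|_{TV}=0 .
$$

*(d) As $\lambda\to\infty$ and $q\to1$, $\lambda e^{\theta_c}\to c_*$.*

Parts (a)–(c) hold at fixed λ, with no error term in λ.

## III. Solutions on individual networks

### A. Properties of a typical network

The letter $C$ denotes constants independent of $\lambda,q,M$. The letter η denotes quantities that tend to zero as $\lambda\to\infty$ and $q\to1$, after $M\to\infty$. The symbol $o(1)$ refers to $M\to\infty$. Means $\bar\phi$, norms $\|\phi\|_p$ and densities refer to the uniform measure on metabolites.

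The *weight* of a family of sets ν is $\sum z^{|\nu|}$. Since $Z\ge1$, it bounds the probability of the family. We write $\zeta=\min(c,\lambda)$, and $V$ for the set of metabolites of total degree at most $3\lambda$.

The following properties hold with high probability (Appendix B).

**(N1)** Averages of functions of bounded neighbourhoods, of polynomial growth in the neighbourhood size, converge to their expectations on the tree.

**(N2)** Fix two distinct slot positions. Let $(A\phi)(m)$ sum φ over the second position of the reactions that have $m$ in the first. There is $\lambda'=(\frac12+O(\eta))\lambda$ such that, for all φ supported on $V$ with $|\phi|\le\lambda$,

$$
\|1_V(A\phi-\lambda'\bar\phi)\|_2\le C\sqrt\lambda\,\|\phi\|_2+o(1).
$$

In particular, let $S\subseteq V$ have density $s$ below a small absolute constant. Then the metabolites of $V$ with at least $\lambda/10$ reactions having another slot in $S$ have density at most $Cs/\lambda+o(1)$.

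**(N3)** For every set $S$ of at most $\lambda^{-3}M$ metabolites, at most $2|S|$ reactions have two or more slots in $S$.

**(N4)** Let $\phi_1,\phi_2,\phi_3$ be any functions with values in $[0,1]$. Sum $\phi_1\phi_2\phi_3$, evaluated at the other three slots, over the four-slot reactions with $m$ in a given position. Except on a set of metabolites $m$ of density η, the result is $\frac\lambda2(\bar\phi_1\bar\phi_2\bar\phi_3+O(\eta))$. Also, every set of density $s$ contains a fraction $s^4+O(\eta)$ of the reactions.

**(N5)** Parts (i) and (ii) concern any fixed bounded range of $c$.

- (i) For each $\delta'>0$ there is $\delta>0$ such that the following holds when $q$ is close enough to 1. Outside a family of weight $o(1)$, any $\delta M$ metabolites meet at most $\delta'M$ active reactions, and at most $\delta'M$ active reactions lack a slot.
- (ii) The solutions of size $nM/2$ have weight at most $\exp M(F_c(n,x,w)+\eta)$, uniformly for $(n,x,w)$ in compact subsets of $(0,\infty)^3$.
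- (iii) Whenever ζ exceeds an absolute constant, $\log Z\ge(1-5\zeta^{-2}-\eta)N\log(1+z)$.

**(N6)** Call two reactions adjacent if they share a metabolite. Given $K$, there is $n_0>0$ such that the following holds for $c\le K$, large λ and $q$ close to 1. For every $\xi>0$ there is $L$ such that the solutions with size in $[\xi M,n_0M]$ and no component smaller than $L$ have weight $o(1)$. On the tree, the expected number of connected solutions of size $k$ containing the root reaction is at most $(3z)^{-k}\eta^k/\lambda$.

It suffices to work along a deterministic sequence of networks with these properties.

We choose constants in the following order: a small $\varepsilon_1$, a large $K_1>c_*$, a small $\varepsilon_2$, a small $n_0$ as in (N6) with $K=K_1$, and finally $\lambda_0$ and $q_0$. Set $\theta_-=\log(c_-/\lambda)$ and $\theta_+=\log(K_1/\lambda)$.

Messages are *ε-close* to $v=(a,b)$ if, outside a set of metabolites of density ε, every product message is within ε of $a$ and every substrate message is within ε of $b$. A trajectory is *admissible* if it is ε-close to $v^*(c)$ at all times. Here $\varepsilon=\varepsilon_1$ for $c\ge K_1$ and $\varepsilon=\varepsilon_2$ for $c_-\le c<K_1$.

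### B. Belief Propagation started from a solution

**Lemma 2.** *Fix $\kappa>0$ and an integer $j$, and let $\kappa\le c\le1/\kappa$. Suppose all messages $h^0$ are at least κ on a set of metabolites of density κ. Then there is $v$, in a compact subset of $(0,\infty)^2$ depending only on κ, such that $h^{4+i}$ is η-close to $\Psi^i(v)$ for $0\le i\le j$. Outside a set of density η, the incoming messages $u^{4+i}$ are $O(1/\lambda)$, and their two sums are within η of the pair $(x,w)$ associated with $\Psi^i(v)$.*

*Proof.* By (N4), all but a fraction η of the metabolites have at least $\kappa^3\lambda/2$ producers, and as many consumers, with $u^0\ge z\kappa^3$. At these metabolites $\log h^1$ is bounded.

By (N2), all but a fraction $\eta/\lambda$ of the metabolites have both degrees in $[0.9\lambda,1.1\lambda]$ and fewer than $\lambda/10$ reactions meeting the exceptional set. At these, $\log h^2$ is bounded. The same argument applies at each of the next few times.

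Thus all but a fraction η of the metabolites receive only messages $u^2,u^3=O(1/\lambda)$. There, $h^3$ depends on the slot only through its type, up to $O(1/\lambda)$. Apply (N4) to the two resulting bounded functions of $m$. It shows that $h^4$ is η-close to the image under Ψ of their means. Repeat this last step. ∎

Restarting the lemma at each time gives vectors $v^k$ such that $h^k$ is η-close to $v^k$ and $|v^{k+1}-\Psi(v^k)|\le2\eta$. This continues as long as the lower bound on the messages persists. By Lemma 1, $v^*$ is uniformly attracting for $c\in[c_-,K_1]$. Hence a trajectory that is sufficiently close to $v^*$ at five consecutive times is admissible from then on.

For $c\ge K_1$ there is a simpler argument. If half of the metabolites have all messages at least $1/2$, then (N4) gives $P,Q\le e^{-\zeta/C}$ outside a set of density η. The next messages are therefore $\varepsilon_1$-close to $v^*$, and so are all later ones.

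In both ranges, the upper iteration is admissible.

Now start BP from a solution ν, with $u^0=\infty$ on active reactions and $u^0=0$ on the others. Messages lie in $[0,\infty]$. No indeterminate expression occurs, because every message allows the value prescribed by ν. In a tree neighbourhood, $p_i^k$ is exactly the probability under (1) that $i$ is active, given the states of all reactions at distance at least $k$.

**Proposition 1.** *Draw ν from (1) at chemical potentials $\theta_M\to\theta$, and run BP at θ. With probability $1-o(1)$, one of the following holds.*

- *Low: $c<K_1$ and $|\nu|\le n_0M/2$.*
- *High: $c\ge c_-$, $|\nu|\ge2n_0M$, and the trajectory started from ν is admissible after a fixed number of steps.*

*In the high case, $|\nu|/M=n(c)/2+O(\eta)$ on any fixed bounded range of $c$.*

*Proof.* Every metabolite produced by ν sends messages $h^1\ge1$.

Let $c\ge K_1$. By (N4), the solutions producing fewer than $M/2$ metabolites have weight at most $2^M(1+z)^{N/8}$. By (N5)(iii) this is negligible compared with $Z$. The argument above then gives the high case.

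Now let $c$ be bounded. If $c$ is very small, the low case follows because the sets of size $k$ have weight at most $(ecM/k)^k$. Otherwise suppose $|\nu|>n_0M/2$. By (N5)(i), ν produces a fraction of the metabolites bounded away from zero. Lemma 2 therefore applies from time 1 and yields a vector $v$.

Consider the numbers $(i,j)$ of active producers and consumers of a metabolite. At times 5 and 6, for most metabolites, the conditional law of $(i,j)$ computed by BP is within η of

$$
\pi_{x,w}(i,j)=\frac{x^iw^j}{i!\,j!\,\mathcal Z(x,w)}
$$

on the allowed pairs. The parameters are those of $v$ at time 5 and of $\Psi(v)$ at time 6.

A local indicator minus its conditional expectation is orthogonal to the corresponding difference at a distant metabolite. The average of these differences therefore tends to zero in probability. Replacing $\theta_M$ by θ changes the conditional expectations by $o(1)$ on average. Both laws $\pi_{x,w}$ are thus close to the empirical law of $(i,j)$ in ν.

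The law $\pi_{x,w}$ determines $(x,w)$ continuously, so $\Psi(v)=v+O(\eta)$. By compactness, $(c,v)$ is close to the curve of Lemma 1. Property (N5)(i) controls the tail of the empirical law and gives $|\nu|/M=n/2+O(\eta)$.

On the compact part of the curve at or just beyond $x\le x_0$, $f_0$ is bounded above by a negative constant. By (N5)(ii), the corresponding sizes have exponentially small weight. Hence $v$ is close to $v^*(c)$. Lemma 2 with $j=4$ now gives five consecutive times at which the trajectory is close to $v^*$. ∎

### C. Uniqueness within each phase

**Proposition 2.** *Let $c\ge c_-$ and let $g$ be the upper iteration. Then*

$$
\lim_{k\to\infty}\limsup_{M\to\infty}\ \sup_{h\ \rm admissible}\ \frac1N\sum_i|p_i^k(h)-p_i^k(g)|=0 .
$$

The proof is in Appendix C. Take $h^k=g^{k+j}$. Since the limit is uniform in $j$, the upper marginals on the tree form a Cauchy sequence in $L^1$. Admissibility gives $d_+\ge2n_0$.

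Next take for $h$ the trajectory started from a sample. Suppose the high case has probability tending to one. The conditional marginal of a typical reaction, given everything far from it, is then close to $p_i^k(g)$. Distant balls are conditionally independent given their common exterior, so the conclusion of part (c) follows.

**Proposition 3.** *For $c\le K_1$, the lower marginals on the tree converge in $L^1$, uniformly in $c$, and $d_-\le\eta$. If the low case has probability tending to one, the conclusion of part (c) holds for the lower iteration.*

*Proof.* The lower iteration computes the marginal in a ball whose exterior is inactive. Draw $\nu'$ from this measure on a ball, and independently draw ν from (1). Let $\mathcal K$ be the component of the root in $\nu\cup\nu'$. It is a connected solution.

Removing components from a solution leaves a solution. A specified component $\mathcal K$ therefore has probability at most

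$$
\sum_{B\cup B'=\mathcal K}z^{|B|+|B'|}\le(3z)^{|\mathcal K|}.
$$

If $\mathcal K$ lies inside the ball, exchanging ν and $\nu'$ on $\mathcal K$ preserves their joint law. The two root marginals thus differ by at most the probability that $\mathcal K$ leaves the ball.

By the first part of (N6), and the same removal argument, the components of ν meeting a typical ball have tight sizes. We may therefore estimate this probability on the tree. By the second part of (N6), it tends to zero as the radius grows.

The same coupling compares balls of two radii on the tree, which proves convergence. Applying it to $r$ disjoint balls gives the joint law. Summing (N6) over $k$ gives $d_-\le\eta$. ∎

### D. Origin of the phase transition

We now prove the Theorem. Pass to a subsequence along which the convex, uniformly Lipschitz functions $M^{-1}\log Z$ converge to a limit $f$.

Where $f$ is differentiable, $|\nu|/M$ concentrates at $f'(\theta)$. By Proposition 1, this derivative is at most $n_0/2$ or at least $2n_0$. Since $f'$ is monotone, it passes from one range to the other at a single point $\theta_c\in[\theta_-,\theta_+]$.

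Let $\theta_M\to\theta\ne\theta_c$. By convexity, the corresponding case of Proposition 1 has probability tending to one. Propositions 2 and 3 give part (c). They also show that the mean of $|\nu|/M$ tends to $d_-(\theta)$ or $d_+(\theta)$, as appropriate. This holds for every sequence $\theta_M\to\theta$, so the one-sided derivatives of $f$ agree at θ. Being convex, $f$ is continuously differentiable away from $\theta_c$.

Since $f(-\infty)=0$, we have $f=f_-$ below $\theta_c$. If $\nu_{\max}$ is the union of all solutions, then

$$
0\le\log Z-\theta|\nu_{\max}|\le N\log(1+e^{-\theta}).
$$

Hence $|\nu_{\max}|/M\to d_\infty$, and $f=f_+$ above $\theta_c$.

Continuity gives $f_-(\theta_c)=f_+(\theta_c)$. On $[\theta_-,\theta_+]$ the difference $f_+-f_-$ is strictly increasing, because $d_-\le\eta<2n_0\le d_+$. Thus $\theta_c$ and $f$ do not depend on the subsequence. This proves (a) and (b).

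For (d), fix a large $K$. By (N5)(iii) and $Z\le(1+z)^N$, the free energy at $c=K$ is $K/2+O(1/K)+O(\eta)$. On the other hand, $f(\theta_c)=O(\eta)$. Integrating the density given by Proposition 1 from $\theta_c$, the same free energy equals

$$
f_0(K)-f_0(\lambda e^{\theta_c})+O(\eta).
$$

Since $f_0(K)-K/2\to0$, it follows that $f_0(\lambda e^{\theta_c})\to0$. This proves (d), and places $\theta_c$ strictly between $\theta_-$ and $\theta_+$. ∎

## IV. Conclusions

For nearly bimolecular RRNs of large degree, each of the two cavity branches describes the true solution space on its own side of the Maxwell point. Its continuation past that point is a BP solution that does not describe (1). Away from the transition, replica symmetry is unbroken.

We have not computed $\lambda_0$ and $q_0$, and we make no claim for the values $\lambda=1$ and $\lambda=3$ used in [2]. The Theorem gives the free energy at $\theta_c$, but not the relative weights of the two phases there. It also leaves open whether decimation, which repeatedly conditions the measure, produces unbiased samples.

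## Appendix

### A. Fixed points at large degree

We prove Lemma 1. Put $y=e^x-1$ and $r=x/y$. We use $\log\mathcal Z\le(\mathcal Z-1)/\sqrt{\mathcal Z}$.

*Soft-MB.* The relation $xa=wb$ gives $w=x/(1-e^{-x})$. Then $\mathcal Z=1+ye^w$ and $n=w(1-1/\mathcal Z)$, so $f_0<0$ whenever $\mathcal Z<9w^2/4$. For $x\le1/2$, convexity of $\mathcal Z$ in $x$ and the bound $w\ge1+x/2$ give

$$
\mathcal Z\le1+4.63x<\tfrac94(1+x)\le\tfrac94w^2 .
$$

With $\beta=w/\mathcal Z$, the Jacobian in the variables $(\log x,\log w)$ is

$$
\begin{pmatrix}3\beta-r&3\beta\\3\beta-2r&3\beta\end{pmatrix}.
$$

For $x\ge1/2$ one has $r<0.771$ and $\beta/r=(1+y)/(1+ye^w)<1/2$. The determinant is $3\beta r<1$ and the trace is $6\beta-r$. Moreover

$$
1-\mathrm{tr}+\det\ge1-2r+\tfrac32r^2>0,\qquad 1+\mathrm{tr}+\det\ge1-r>0 .
$$

Both eigenvalues therefore lie in the open unit disc.

*Hard-MB.* The relation $xa=wb$ gives $w=x$. Then $\mathcal Z=1+y^2$ and $n=xy(1+y)/\mathcal Z$. Since $x\ge2y/(2+y)$, we have $f_0<0$ whenever $\sqrt{1+y^2}<3(1+y)/(2+y)$. This holds at $y=0$ and $y=2$, and between them by convexity.

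The eigenvalues are $r\in(0,1)$ and $3x(1+2y-y^2)/(y(1+y^2))$. For $2\le y\le1+\sqrt2$ the second lies in $[0,1/3]$. For larger $y$ its modulus is at most $3(y-2)y^{-3/2}<0.82$, using $x\le\sqrt y$.

In both models $c=x/(ab^2)$ is smooth along the curve and tends to infinity. A zero of $dc/dx$ would give the Jacobian an eigenvalue 1. So $c$ is increasing for $x\ge x_0$. ∎

### B. Estimates on the random network

**(N1)** is the standard local convergence of sparse random hypergraphs.

**(N2)** We use the following theorem of [15], which refines [16]. Consider a graph on $n$ vertices with independent edges of probability at most $d/n$. With probability at least $1-1/n$, deleting the edges at any set of at most $10n/d$ vertices leaves an adjacency matrix $A'$ with $\|A'-\mathbb EA\|\le C(\sqrt d+\sqrt{d'})$. Here $d'$ is the remaining maximum degree.

Two slot positions define a bipartite multigraph, which can be coupled to such a graph up to $o(M)$ edges. Delete the complement of $V$, of density at most $e^{-\lambda/C}$, together with the endpoints of those edges. This gives the norm bound. The second statement follows by Chebyshev's inequality.

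**(N3)** The union bound over sets of size $s$ is $\binom Ms\binom N{2s}(6s^2/M^2)^{2s}\le(C\lambda^2s/M)^s$. Its sum over $s\le\lambda^{-3}M$ is $o(1)$.

**(N4)** Round the functions to a fixed accuracy. There are $e^{CM}$ choices of rounded functions and of a set of metabolites on which the sum deviates in a given direction. Each has probability at most $e^{-\lambda M/C}$, by a Chernoff bound over the reactions. The last statement is proved in the same way.

**(N5)(i)** Fix a set of density δ. Count the active reactions that meet it or lack a slot. The expected weight of the sets ν for which this count exceeds $\delta'M$ is at most

$$
\exp M\big(c+c(4\delta+2(1-q))e^t-t\delta'\big)
$$

for every $t>0$. Take $t$ large, then δ and $1-q$ small, and sum over the at most $2^M$ sets of metabolites.

**(N5)(ii)** Suppose the chosen reactions have $\sigma_1$ product slots and $\sigma_2$ substrate slots. Since $\mathcal Z$ is the exponential generating function of the allowed local states, they satisfy the constraints with probability at most

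$$
\frac{\sigma_1!\,\sigma_2!\,\mathcal Z(x,w)^M}{(Mx)^{\sigma_1}(Mw)^{\sigma_2}} .
$$

Allowing for at most $3e^{-\lambda}M$ unconstrained metabolites costs a factor $e^{\eta M}$. Each missing slot changes the bound by a bounded factor, so averaging over reaction types costs another $e^{\eta M}$. Multiply by $(Nz)^k/k!$ with $k=nM/2$. Stirling's formula gives (4), and Markov's inequality applies at each size.

**(N5)(iii)** Retain each reaction with probability $z/(1+z)$. Repeatedly delete a metabolite that lacks a retained producer or a retained consumer, together with its reactions.

Suppose a set $B$ of density $\delta=\zeta^{-2}$ gets deleted. Each of its members then lacks a retained producer, or a retained consumer, whose other slots avoid $B$. The union bound for this event is $(2e\delta^{-1}e^{-\zeta/4})^{\delta M}=o(1)$.

With high probability, the surviving reactions therefore form a Hard-MB solution missing at most $\delta M$ metabolites. By (N4), at most $(5\delta+\eta)N$ reactions meet these. Summing over the retained sets that lead to each solution gives

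$$
\tfrac12(1+z)^N\le Z(1+z)^{(5\delta+\eta)N}.
$$

It is enough to have this for rational $z$.

**(N6)** It suffices to count Soft-MB solutions. Suppose one has $k$ reactions, of which $k_1$ have a single substrate. Let it have σ slots and meet $v$ metabolites, of which $v'$ are nutrients. Put $D=\sigma-k-v$. Every metabolite it meets that is not a nutrient fills a product slot. Hence

$$
D+k_1+v'\ge k .
$$

Choose the reactions, their types, the metabolites and the nutrients. The expected sum of $(3z)^k$ over such solutions is at most

$$
\frac{(3Nz)^k}{k!}\,4^k(1-q)^{k_1}\binom Mv2^v\Big(\frac vM\Big)^{\sigma}e^{-\lambda v'/3}
\le C^k\Big(\frac vM\Big)^D(1-q)^{k_1}e^{-\lambda v'/3}.
$$

If $D\ge0$ and $k\le n_0M$, this is at most $C^k\max(4n_0,1-q,e^{-\lambda/3})^{k/3}$.

If $D<0$, then $k_1+v'\ge k$ and $v\ge k$. When all components have size at least $L$, also $D\ge-k/L$. For $k\ge\xi M$ the bound is then $(\eta\,\xi^{-1/L})^k$. Both bounds are exponentially small, which proves the first statement.

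A connected tree has $D=-1$, and the bound becomes $M\eta^k$. Choosing a root and dividing by $N$ proves the second statement. ∎

### C. Stability of the upper branch

We prove Proposition 2. Put $\Delta_s^k=\log(h_s^k/g_s^k)$, with value 0 when both messages vanish. The *children* of a slot $s=(m,i)$ are the remaining slots of the other reactions at $m$.

Choose $K_0$ such that $v^*(c)\in[2/K_0,K_0/2]^2$ for all $c\ge c_-$. A metabolite is *regular* at time $k+1$ if:

- both its degrees lie in $[0.9\lambda,1.1\lambda]$, and
- at most $\lambda/100$ of its reactions receive, from another metabolite, a message $g^k\notin[1/K_0,K_0]$.

A slot is *sound* at time $k+1$ if its metabolite is regular at that time and the metabolites of its children are regular at time $k$.

These notions involve only $g$. This trajectory is admissible, and on the tree its messages from different branches are independent. By a Chernoff bound, a metabolite is irregular with probability at most $e^{-\lambda/C}$, uniformly in $k$.

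#### 1. One step of the iteration

Let $s$ be sound. Suppose fewer than $\lambda/10$ of the other reactions at its metabolite contain a child with $|\Delta|>L$. Then $P,Q\le e^{-\kappa(L)\zeta}$ in both trajectories, for some $\kappa(L)>0$. Hence $|\Delta_s|\le\Lambda(L)$ for a constant $\Lambda(L)>L$.

Set $L_1=\Lambda(1)$ and $L_2=\Lambda(L_1)$. Define the error of a slot by

$$
e_s=\begin{cases}\min(1,|\Delta_s|)&\text{if }|\Delta_s|\le L_1,\\ \lambda^{1/3}&\text{if }L_1<|\Delta_s|\le L_2,\\ \lambda^{2/3}&\text{otherwise.}\end{cases}
$$

A sound slot $s$, with children $f$, satisfies the following.

- (i) If fewer than $\lambda/10$ reactions contain a child with $e_f\ge\lambda^{1/3}$, then $e_s\le\lambda^{1/3}$.
- (ii) If fewer than $\lambda/10$ reactions contain a child with $e_f\ge1$, then $e_s\le1$.
- (iii) If, in addition to the hypothesis of (ii), no child has $e_f=\lambda^{2/3}$, then

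$$
e_s\le\frac{C\vartheta}\lambda\sum_f\min(1,e_f),\qquad\vartheta=\zeta e^{-\zeta/C}. \tag{5}
$$

The first two statements are the definitions of $L_2$ and $L_1$. In the third, all the children's messages are bounded. The factor $1/(1+u)$ of a reaction therefore changes by at most $C\min(1,z)\sum\min(1,e_f)$, the sum being over the children in that reaction. The remaining factors of $P$ or $Q$ multiply to at most $e^{-\zeta/C}$. Telescoping gives (5).

Combining the three cases, and using (3) for unsound slots, we obtain

$$
e_s^{k+1}\le W_s\sum_fe_f^k,\qquad W_s=\begin{cases}C\lambda^{-2/3}&\text{if $s$ is sound},\\ \lambda^{2/3}&\text{otherwise.}\end{cases} \tag{6}
$$

Let $E^k(m)$ be the largest error of a slot at $m$, and put

$$
R=\limsup_{k\to\infty}\limsup_{M\to\infty}\sup_h\|E^k\|_2 .
$$

It suffices to prove $R=0$, so assume $R>0$. All estimates below hold for large $k$ and then large $M$, uniformly in $h$.

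#### 2. The error cannot concentrate

We claim that, for an absolute constant $p>2$,

$$
\|E^k\|_p\le\lambda^CR. \tag{7}
$$

Call $m$ *high* at time $k$ if $E^k(m)>\tau:=2\lambda^2R$. At each time, the high metabolites have density at most $\lambda^{-4}$.

Iterate (6) backwards in time. Stop at the first metabolite that is not high, or after $\ell$ steps. This gives

$$
E^k\le\tau+3\lambda^{2/3}\tau\sum_{j<\ell}Y_j+\lambda^{2/3}Y_\ell . \tag{8}
$$

Here $Y_j(m)$ is the sum of $\deg(m_j)\prod W$ over the non-backtracking paths $m=m_0,\dots,m_j$ in which each $m_t$ is high at time $k-t$. By (N1), $\|Y_j\|_8\le\lambda^{C(j+1)}$. The metabolites whose neighbourhoods are not trees contribute $o(1)$.

On the tree, split the neighbourhood of a path into independent pieces. Piece $t$ consists of $m_t$, its branches off the path, and the branches at the other metabolites of the reaction joining $m_{t-1}$ to $m_t$.

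Consider $m_t$, its neighbours off the path, and those other metabolites. At each of them, at most two reactions carry information from another piece. Call the piece *flawless* if all of them are regular, at the times relevant to (6), whatever those reactions carry. This fails with probability at most $e^{-\lambda/C}$. If pieces $t$ and $t+1$ are flawless, step $t$ is sound.

Put $\xi_t=1$ for a flawless piece and $\xi_t=\lambda^2\deg(m_t)$ otherwise. Any fixed moment of $\xi_t$ is at most 2 when λ is large. The contribution of a path to $Y_j$ is at most

$$
C\lambda\,(C\lambda^{-1/6})^j\prod_{t\le j}\xi_t^3\ \prod_{t<j}\max(\deg m_t,\deg m_{t+1})^{-1/2}. \tag{9}
$$

*Paths with $\prod\xi_t^3>\lambda^{j/12}$.* For any fixed β and large λ, such a path starts at a given metabolite with probability at most $(C\lambda)^{j+1}\lambda^{-\beta j/12}$. Take β large and use the $L^8$ bound. These paths then contribute at most $\lambda^C2^{-j}$ in $L^4$.

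*The other paths.* Join two metabolites whenever they share a reaction. By (N3), the multigraph on two consecutive high sets can be oriented with out-degree at most 12. Give its edges the weights $\max(\deg m,\deg m')^{-1/2}$. Cauchy–Schwarz, applied to the oriented part and to its transpose, bounds the norm of the weighted adjacency operator by 12.

By (9), these paths contribute at most $C\lambda(C\lambda^{-1/12})^j$ in $L^2$. Interpolation with the $L^8$ bound gives $\lambda^C2^{-j}$ in $L^p$, for $p$ close enough to 2.

Choose $\ell$ with $2^{-\ell}<R$. Then (8) proves (7).

#### 3. Reduction to the mean error

Call $m$ *clean* at time $k+1$ if:

- it is regular at time $k+1$, and its neighbours are regular at time $k$;
- fewer than $\lambda/10$ of its reactions contain another metabolite with $E^k\ge1$;
- none of its neighbours has $E^k=\lambda^{2/3}$.

We claim that

$$
\|E^{k+1}1_{\rm not\ clean}\|_2\le\eta R. \tag{10}
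$$

The metabolites failing the first condition have density at most $e^{-\lambda/C}$. By (7) and Hölder's inequality, they contribute at most $\eta R$.

For the rest, let $s_1,s_2,s_3$ be the densities of the sets where $E^k$ is at least $1,\lambda^{1/3},\lambda^{2/3}$, respectively. Admissibility gives $s_1\le2\varepsilon$. By (i), (ii) and (N2), the remaining squared norm is at most

$$
C\Big(\lambda^{4/3}\frac{s_2}\lambda+\lambda^{2/3}\frac{s_1}\lambda+\lambda s_3\Big)\le C\lambda^{-1/3}R^2 .
$$

This proves (10). The same argument at the two preceding times gives $s_3\le C\lambda^{-2}$. So the metabolites that are not clean also have density at most η.

On clean metabolites, (5) and (N2) apply. Together with (10) they give

$$
\|E^{k+1}\|_2\le C\vartheta\,\overline{E^k}+\eta R. \tag{11}
$$

Choose $K_1$ so that $C\vartheta<1/2$ whenever $\zeta\ge K_1$. For $c\ge K_1$, (11) then contradicts $R>0$.

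#### 4. Cancellation in the mean

For $c\in[c_-,K_1]$ the signs of the errors must be used. Write $H=(H_1,H_2)$ for the componentwise logarithm of $\nabla\log\mathcal Z$. By (2), $\log h_s^{k+1}=H_t(X,Y)$, where $t$ is the type of the slot. The arguments $X$ and $Y$ sum $\log(1+u^k)$ over the other producers and the other consumers.

Put $\hat\Delta=\Delta\,1_{|\Delta|\le L_1}$. For clean $m$ define the vector

$$
\delta^{k+1}(m)=DH(x^*,w^*)\Big(\frac{x^*}\lambda\sum_{\rm producers}\sum_f\hat\Delta_f^k,\ \ \frac{w^*}\lambda\sum_{\rm consumers}\sum_f\hat\Delta_f^k\Big),
$$

where $f$ runs over the other slots of each reaction and $(x^*,w^*)$ belongs to $v^*$. Put $\delta^{k+1}=0$ elsewhere. Then $\|\delta^{k+1}\|_2\le CR$.

For a reaction $j$, let $\omega_j=1$ if it lacks a slot, or if it contains a metabolite at which $h^k$ or $g^k$ is not within $\varepsilon_2$ of $v^*$. Otherwise let $\omega_j=\varepsilon_2$. Let $\omega(m)$ be the average of $\omega_j$ at $m$, plus the relative deviations of its two degrees from λ. The mean squares of these quantities are at most $C\varepsilon_2+\eta$.

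At a clean metabolite all incoming $u$ are $O(1/\lambda)$. In both trajectories $(X,Y)=(x^*,w^*)+O(\omega(m))$. Taylor's formula gives

$$
|\hat\Delta^{k+1}_s-\delta_t^{k+1}(m)|\le\frac C\lambda\sum_j(\omega_j+\omega(m))\sum_{f\in j}e_f^k+\frac C\lambda\Big(\sum_f(e^k_f)^2\Big)^{1/2}.
$$

The last term accounts for the reaction of $s$, which is included in δ but omitted from the message.

Put $\varepsilon'=C\sqrt{\varepsilon_2}+\eta$. By Cauchy–Schwarz and (10), the mean over all metabolites of $\max_s|\hat\Delta_s^{k+1}-\delta_t^{k+1}|$ is at most $\varepsilon'R$.

The same holds at time $k$. In the definition of $\delta^{k+1}$ we may therefore replace each $\hat\Delta^k_f$ by the corresponding component of $\delta^k$, at a mean cost $C\varepsilon'R$. The resulting sums are of the form covered by (N2). We obtain

$$
\big\|\delta^{k+1}-J\,\overline{\delta^k}\big\|_1\le C\varepsilon'R, \tag{12}
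$$

where $J$ is the Jacobian of Ψ at $v^*$ in logarithmic coordinates.

By Lemma 1, $\sum_j\|J^j\|$ is bounded uniformly on $[c_-,K_1]$. Averaging (12) and iterating gives $|\overline{\delta^k}|\le C\varepsilon'R$ for large $k$. Using (12) again, $\|\delta^k\|_1\le C\varepsilon'R$. Together with (10), this gives $\overline{E^k}\le C\varepsilon'R$.

Inequality (11) now yields $R\le(C\varepsilon'+\eta)R$. This is impossible if $\varepsilon_2$ is small, λ is large and $q$ is close to 1. Hence $R=0$. ∎
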